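# A Short Convergence Proof for Successive Convexification with an Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, direct proof of the convergence of Oguri's `SCvx*` algorithm to a feasible local solution of a non-convex optimal control problem. Read literally, the original theorem is false, as three planar examples show. We prove its conclusion for the unmodified algorithm under conditions that are also necessary for that conclusion. The main observation is that the multiplier updates raise the merit function by a finite total amount, so the whole run can be treated as a single descent process. The proof needs no convergence theory for `SCvx` or for multiplier methods, no second derivatives, and no bound on the multipliers. After a small change to the algorithm, the same proof gives a guarantee whose hypotheses concern the problem data alone.

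## I. Introduction

This paper revisits the convergence analysis of `SCvx*` [1], a sequential convex programming algorithm that combines the trust-region iteration of `SCvx` [2], [3] with augmented Lagrangian (AL) multiplier updates [4]. The main result of [1], its Theorem 3, asserts global convergence of the iterates to a single feasible local optimum.

The proof in [1] has two layers, assembled through six lemmas. The inner layer freezes the multipliers and imports the stationarity theory of `SCvx`. The outer layer imports the theory of inexact multiplier methods, with the multipliers assumed bounded. Recent applications, such as [5], refer to this analysis, and we know of no other proof. The closest related work is by Luo, Elango, and Açıkmeşe [6]. They found errors in the whole-sequence convergence proof for `SCvx` and gave a new one for a fixed penalty and a sharp local minimizer.

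Theorem 3 of [1] cannot be proved exactly as printed. On problems that satisfy its assumption, `SCvx*` can converge to a constrained local maximizer, reject every step, or converge to an infeasible point. Our objective is to find exactly when its conclusion holds and to prove it there by elementary means. The contributions are:

1. a one-layer proof for the unmodified algorithm, under necessary and sufficient conditions on the run (Theorem 1);
2. a modification that cannot reject steps forever, with a guarantee for every initial guess and penalty weight (Theorem 2 and Corollary 1); and
3. counterexamples to the unqualified statement (Section V).

The individual devices are known. Summing the jumps of an AL function under a geometrically growing weight is familiar from the work on matrix recovery begun by Lin, Chen, and Ma [7]. Measuring stationarity by the predicted reduction is standard in trust-region theory [8]. Linear independence at possibly infeasible limit points is a classical AL hypothesis [4], [9]. The passage from vanishing steps to a single limit is Ostrowski's argument [10]. What we add is their combination for `SCvx*`, through a recursion that replaces the bound on the multipliers.

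## II. Preliminary

### A. Problem Statement

Stack the states and controls into $z\in\mathbb R^n$ and include the dynamics among the equality constraints. The optimal control problem of [1] becomes the following.

**Problem 1 (Non-convex Problem).**
$$\min_{z\in C}\ f_0(z)\quad\text{s.t.}\quad g(z)=0,\quad h(z)\le0,$$
where $C=\{z: g_{\rm affine}(z)=0,\ h_{\rm cvx}(z)\le 0\}$ is closed and convex.

As in [1], $f_0$ is strictly convex and continuously differentiable. The maps $g$ and $h$ are differentiable, with Jacobians $\nabla g$ and $\nabla h$. We write $|\cdot|$ for the Euclidean norm and $[\cdot]_+$ for the componentwise positive part.

A point $z\in C$ is called *regular* if all constraint functions are continuously differentiable near $z$, and the gradients of the equality constraints and of the active or violated inequality constraints are linearly independent at $z$. At a feasible point, this is the linear independence constraint qualification (LICQ).

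The hypothesis of [1] is the following.

**Assumption 1.** The point $z_*$ is a regular local solution of Problem 1 that satisfies the standard second-order sufficient condition.

The second-order condition implies that $z_*$ is a *strict* local solution [11, Thm. 12.6]. This is the only use we make of it.

### B. Normal Cones

Let $N_C(z)$ be the normal cone to $C$ at $z$. The analysis uses the following textbook facts.

**(F1)** If $z$ minimizes a finite convex function $\varphi$ over $C\cap B$, where $B$ is a box whose interior meets $C$, then $0\in\partial\varphi(z)+N_C(z)+N_B(z)$. Subdifferentials of finite convex functions obey the sum rule and the chain rule for affine maps [12, Thms. 23.8, 23.9].

**(F2)** The graph of $N_C$ is closed. At a regular point $z$, the cone $N_C(z)$ consists of the linear combinations of the gradients of $g_{\rm affine}$ plus the non-negative combinations of the active gradients of $h_{\rm cvx}$ [11, Sec. 12.7].

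## III. The `SCvx*` Algorithm

### A. Penalty Function and Convex Subproblem

Iteration $k$ has a reference point $z_k$, multipliers $\nu_k=(\lambda_k,\mu_k)$ with $\mu_k\ge0$, a weight $w_k>0$, a radius $r_k>0$, and a tolerance $\delta_k$. Let $\tilde g_k,\tilde h_k$ be the linearizations of $g,h$ at $z_k$, and put
$$c=(g,[h]_+),\qquad \tilde c_k=(\tilde g_k,[\tilde h_k]_+),\qquad P_k(u)=\nu_k\cdot u+\tfrac{w_k}{2}|u|^2 .$$
The merit function and its model are
$$J_k(z)=f_0(z)+P_k(c(z)),\qquad L_k(z)=f_0(z)+P_k(\tilde c_k(z)).$$

**Problem 2 (Convex Subproblem).** Minimize $L_k$ over $C\cap B_k$, where $B_k=\{z:\|z-z_k\|_\infty\le r_k\}$.

This is the subproblem of [1] with its slack variables eliminated. Since $\mu_k\geq0$, the function $L_k-f_0$ is convex, so there is a unique solution $z_k^+$. Noting that $L_k(z_k)=J_k(z_k)$, define
$$\Delta J_k=J_k(z_k)-J_k(z_k^+),\qquad \Delta L_k=J_k(z_k)-L_k(z_k^+)\ge0,\qquad \chi_k=|c(z_k^+)| .$$

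With $a_k=|\nu_k|^2/w_k$, completing the square gives
$$\frac{|\nu_k+w_ku|^2}{w_k}=a_k+2P_k(u),\qquad P_k(u)\ge\frac{w_k}{4}|u|^2-a_k. \tag{1}$$

### B. Iteration

The parameters satisfy $0<\rho_0<1$, $\rho_0<\rho_1<\rho_2$, $\alpha_1,\alpha_2,\beta>1$, $0<\gamma<1$, and $0<r_{\min}<r_{\max}$.

**Algorithm 1 (`SCvx*` [1]).** Start from $z_1\in C$, $w_1>0$, $r_1\in[r_{\min},r_{\max}]$, $\nu_1=0$, and $\delta_1=\infty$. Repeat the following, carrying over any quantity that is not reassigned.

1. Solve Problem 2. Set $\rho^{(k)}=\Delta J_k/\Delta L_k$, or $\rho^{(k)}=1$ if $\Delta L_k=0$.
2. If $\rho^{(k)}\ge\rho_0$, *accept* the step: $z_{k+1}=z_k^+$.
3. If the step is accepted and $|\Delta J_k|<\delta_k$, *update*:
$$\lambda_{k+1}=\lambda_k+w_kg(z_k^+),\quad \mu_{k+1}=[\mu_k+w_kh(z_k^+)]_+,\quad w_{k+1}=\beta w_k .$$
Set $\delta_{k+1}=|\Delta J_k|$ at the first update and $\delta_{k+1}=\gamma\delta_k$ at later ones.
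4. If $\rho^{(k)}<\rho_1$, set $r_{k+1}=\max\{r_k/\alpha_1,r_{\min}\}$. If $\rho^{(k)}\ge\rho_2$, set $r_{k+1}=\min\{\alpha_2r_k,r_{\max}\}$.

To study limits, we omit the stopping test, which asks that $|\Delta J_k|$ and $\chi_k$ be small. Let $\mathcal A$ be the set of accepted iterations and $\mathcal U\subseteq\mathcal A$ the set of updates. Because $\Delta L_k=0$ forces $z_k^+=z_k$,
$$0\le\rho_0\,\Delta L_k\le\Delta J_k\qquad(k\in\mathcal A). \tag{2}$$

Throughout Section IV we assume $z_1^+\ne z_1$. Then $z_1$ does not minimize $L_1$ over $C$, so the first accepted step has $\Delta J_k>0$, and every $\delta_k$ is positive. In the excluded case the printed rule sets the tolerance to zero and disables all further updates. If any positive value is substituted for that zero, the proofs below cover this case too.

## IV. Convergence Analysis

Section IV-A treats Algorithm 1 as it stands. Section IV-B treats the modification.

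### A. Convergence

We begin with a lemma about the convex subproblems. It holds for arbitrary weights and multipliers.

**Lemma 1 (Small Predicted Reduction).** *Let $\{z_k\}$ be bounded and let $\mathcal K$ be an infinite set of iterations.*

*(a) If $\Delta L_k\to0$ along $\mathcal K$, then $z_k^+-z_k\to0$ along $\mathcal K$.*

*(b) Suppose that $\Delta L_k/r_k\to0$ along $\mathcal K$ and that all limit points of $\{z_k\}_{k\in\mathcal K}$ are regular. Then those that are feasible are Karush–Kuhn–Tucker (KKT) points of Problem 1, and there is a constant $M\geq0$ such that*
$$J_k(z_k)\le f_0(z_k^+)+\Delta L_k+M/w_k\qquad(k\in\mathcal K). \tag{3}$$

*Proof.* (a) Let $m_k$ be the midpoint of $z_k$ and $z_k^+$. Since $L_k-f_0$ is convex and $L_k(m_k)\ge L_k(z_k^+)$,
$$0\le f_0(z_k)+f_0(z_k^+)-2f_0(m_k)\le L_k(z_k)+L_k(z_k^+)-2L_k(m_k)\le\Delta L_k .$$
By strict convexity, every limit point along $\mathcal K$ of the bounded sequence $(z_k,z_k^+)$ has equal components.

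(b) By (F1), there is a vector
$$v_k=\nabla f_0(z_k^+)+\nabla g(z_k)^\top\hat\lambda_k+\nabla h(z_k)^\top\hat\mu_k+n_k \tag{4}$$
in $\partial L_k(z_k^+)+N_C(z_k^+)$ with $-v_k\in N_{B_k}(z_k^+)$. Here $n_k\in N_C(z_k^+)$, $\hat\lambda_k=\lambda_k+w_k\tilde g_k(z_k^+)$, and $\hat\mu_k\ge0$. With $t=\tilde h_{k,j}(z_k^+)$, the component $\hat\mu_{k,j}$ equals $\mu_{k,j}+w_kt$ if $t>0$ and vanishes if $t<0$.

The point $z_k^+$ minimizes $z\mapsto v_k\cdot z$ over $B_k$. The subgradient inequality therefore gives
$$\Delta L_k\ge v_k\cdot(z_k-z_k^+)=r_k\|v_k\|_1, \tag{5}$$
so $v_k\to0$ along $\mathcal K$.

Take any subsequence of $\mathcal K$ with $z_k\to\hat z$. Since $r_k\le r_{\max}$, part (a) gives $z_k^+\to\hat z$. Hence $\hat\mu_{k,j}=0$ eventually whenever $h_j(\hat z)<0$. Put $\hat\nu_k=(\hat\lambda_k,\hat\mu_k)$. If $|\hat\nu_k|\to\infty$ on this subsequence, divide (4) by $|\hat\nu_k|$ and pass to a subsequential limit. By (F2), the result is a non-trivial linear relation among the gradients in the definition of regularity at $\hat z$, which is impossible.

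Thus $\hat\nu_k$ is bounded on $\mathcal K$. When $\hat z$ is feasible, a subsequential limit of (4) itself gives the KKT conditions.

Finally, each component of $\tilde c_k(z_k^+)$ contributes either $0$ or $(\hat\nu_{k,i}^2-\nu_{k,i}^2)/(2w_k)$ to the penalty. So $L_k(z_k^+)\le f_0(z_k^+)+|\hat\nu_k|^2/(2w_k)$, which yields (3). ∎

The main result uses three conditions on a run.

- **(C1)** The sequence $\{z_k\}$ is bounded and its limit points are regular.
- **(C2)** No step is rejected at the radius $r_{\min}$.
- **(C3)** Some limit point $z_*$ is a strict local solution, for instance one that satisfies Assumption 1.

**Theorem 1 (Convergence to a Feasible Local Solution).** *Under (C1) and (C2), every limit point of $\{z_k\}$ is a feasible KKT point of Problem 1. If (C3) also holds, the whole sequences $\{z_k\}$ and $\{z_k^+\}$ converge to $z_*$.*

*Conversely, if both sequences converge to a point that satisfies Assumption 1, then (C1)–(C3) hold.*

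*Proof.* **Step 1: The updates never stop.** Repeated rejections bring the radius down to $r_{\min}$, so (C2) makes $\mathcal A$ infinite. If $\mathcal U$ were finite, the function $J_k$ and the tolerance $\delta_k>0$ would eventually be fixed. Every later accepted step would lower this continuous function by at least $\delta_k$, which is impossible on a bounded set. So $\mathcal U$ is infinite and $w_k\to\infty$. Both $\delta_k$ and $1/w_k$ decay geometrically along $\mathcal U$, so (2) gives
$$\sum_{k\in\mathcal U}\Big(\Delta L_k+\frac1{w_k}\Big)<\infty,\qquad \frac{\Delta L_k}{r_k}\to0\ \text{ along }\mathcal U. \tag{6}$$

**Step 2: The updates have a finite total cost.** Let $k\in\mathcal U$ and $u=c(z_k^+)$. The vector $\nu_{k+1}$ agrees with $\nu_k+w_ku$, except in components with $h_j(z_k^+)<0$. In those components $u$ vanishes and $0\le\mu_{k+1,j}\le\mu_{k,j}$. Therefore
$$(\nu_{k+1}-\nu_k)\cdot u=w_k\chi_k^2,\qquad |\nu_{k+1}|\le|\nu_k+w_ku| . \tag{7}$$
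By the first relation, the update raises the merit value at $z_k^+$ by exactly $\frac{1+\beta}2w_k\chi_k^2$. The second relation and (1) give
$$\beta a_{k+1}\le a_k+2P_k(u),\qquad w_k\chi_k^2\le4\big(a_k+P_k(u)\big). \tag{8}$$

Apply Lemma 1(b) with $\mathcal K=\mathcal U$. Since $J_k(z_k^+)\le J_k(z_k)$, inequality (3) gives $P_k(u)\le\varepsilon_k:=\Delta L_k+M/w_k$, which is summable over $\mathcal U$ by (6). The sequence $a_k$ starts at zero and changes only at updates. Summing the first inequality in (8) thus gives $(\beta-1)\sum_{\mathcal U}a_k\le2\sum_{\mathcal U}\varepsilon_k$. With the second inequality, we obtain
$$a_k\to0,\qquad \sum_{k\in\mathcal U}w_k\chi_k^2<\infty. \tag{9}$$

**Step 3: Feasibility.** The values $V_k=J_k(z_k)$ satisfy
$$V_{k+1}=V_k-\mathbf 1_{\mathcal A}(k)\,\Delta J_k+\mathbf 1_{\mathcal U}(k)\,\tfrac{1+\beta}{2}w_k\chi_k^2,$$
and, by (1),
$$V_k\ge f_0(z_k)+\tfrac{w_k}4|c(z_k)|^2-a_k. \tag{10}$$
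So $V_k$ is bounded below and its increases are summable. Hence $V_k$ converges to some $V$, and $\sum_{\mathcal A}\Delta J_k<\infty$. By (2) and Lemma 1(a), $z_{k+1}-z_k\to0$. Since $w_k\to\infty$, (10) shows that
$$\text{every limit point }\hat z\text{ is feasible and satisfies }f_0(\hat z)\le V. \tag{11}$$

**Step 4: Stationarity.** We now have $\Delta L_k/r_k\le\Delta J_k/(\rho_0r_{\min})\to0$ along $\mathcal A$. Rejections do not move $z_k$, so every limit point $\hat z$ is a limit point along $\mathcal A$. By Lemma 1(b), $\hat z$ is a KKT point, and the limit of (3) gives $V\le f_0(\hat z)$.

**Step 5: A single limit.** Assume (C3). By (11) and Step 4, every limit point is feasible and costs at most $f_0(z_*)$. As $z_*$ is a strict local solution, some closed ball centered at $z_*$ contains no other limit point. The sequence visits this ball infinitely often. If it also left the ball infinitely often, its vanishing steps would produce a limit point on the boundary. Hence $z_k\to z_*$.

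It remains to treat $z_k^+$. Suppose that $k$ is large and rejected, and that $k+1$ is accepted. The accepted step is shorter than $r_{\min}$, so $z_{k+1}^+$ minimizes $L_{k+1}=L_k$ over all of $C$. It lies in $B_k$, so it equals $z_k^+$. Then $\rho^{(k)}=\rho^{(k+1)}$, a contradiction. Thus all late steps are accepted, and $z_k^+=z_{k+1}\to z_*$.

**Converse.** Conditions (C1) and (C3) are immediate. A rejection at radius $r_{\min}$ changes nothing in the state of the algorithm. It is therefore repeated forever with the same two points $z_k^+\ne z_k$, and the sequences have no common limit. ∎

**Remark 1 (Bounded multipliers).** Steps 1–3 use regularity only at limit points along $\mathcal U$. If $\chi_k\to0$ along $\mathcal U$, those points are feasible by Lemma 1(a). It then suffices in (C1) to assume regularity at *feasible* limit points, because (11) shows that there are no others. This covers the setting of [1, Lemma 1], where the multipliers are bounded, since (7) gives $\chi_k\le|\nu_{k+1}-\nu_k|/w_k$.

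**Remark 2 (Termination).** By Step 3, both $\Delta J_k$ and $\chi_k$ tend to zero along $\mathcal A$. Under (C1) and (C2), the stopping test of [1] is therefore met after finitely many iterations, for any positive tolerances.

### B. Convergence without a Minimum Radius

Condition (C2) can be removed by letting the radius shrink freely. A small $\Delta J_k$ may then reflect only a small radius, so we also scale the update test. The *modified algorithm* is Algorithm 1 with $r_{\min}=0<r_1$, with $\rho_1<1$, and with the test in line 3 replaced by
$$|\Delta J_k|<\delta_kr_k. \tag{12}$$
In this subsection, $g$ and $h$ are continuously differentiable everywhere.

**Theorem 2.** *If a run of the modified algorithm satisfies (C1), then all its limit points are feasible, $\mathcal U$ is infinite, and the limit points along $\mathcal U$ are KKT points. If one of the latter is a strict local solution, then $\{z_k\}$ converges to it.*

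*Proof.* It suffices to show that $\mathcal U$ is infinite. Indeed, (2) and (12) then give (6). Steps 2 and 3 are unchanged. Step 4 and the first paragraph of Step 5 apply to limit points along $\mathcal U$.

Suppose that $\mathcal U$ is finite, and consider only iterations after the last update, if there is one. The penalty and the tolerance $\delta$ are then fixed. On bounded sets, the penalty is Lipschitz and the Jacobians are uniformly continuous. Hence
$$|\Delta L_k-\Delta J_k|\le r_k\,\omega(r_k), \tag{13}$$
where $\omega$ is independent of $k$ and $\omega(r)\to0$ as $r\to0$.

If all late steps were rejected, the model would be fixed and $r_k$ would decrease to zero. By convexity, the positive ratio $\Delta L_k/r_k$ would be non-decreasing. Then (13) would give $\rho^{(k)}\to1$, a contradiction. So $\mathcal A$ is infinite and $\delta<\infty$.

Each accepted step lowers the merit function by at least $\delta r_k$, so $r_k\to0$ along $\mathcal A$. Every radius is at most $\alpha_2$ times the last accepted one, so $r_k\to0$ overall. By (13), late accepted steps have $\Delta L_k\ge\delta r_k/2$.

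If such a step followed a rejection, then $\Delta L_{k-1}\ge\Delta L_k\ge\delta r_{k-1}/(2\alpha_1)$. For large $k$, (13) would give $\rho^{(k-1)}\geq\rho_0$, contradicting that rejection. Thus all late steps are accepted, and $\rho^{(k)}\to1>\rho_1$. The radius eventually stops shrinking, which contradicts $r_k\to0$. ∎

**Corollary 1 (Hypotheses on the Data Only).** *Suppose that $C$ is compact, every feasible point is regular, and every KKT point is a strict local solution. Suppose also that the constraints linearized at any point of $C$ have a solution in $C$. Then, for every initial guess in $C$ and every initial weight, the reference points of the modified algorithm converge to a feasible strict local solution.*

*Proof.* The proof that $\mathcal U$ is infinite did not use regularity, so (6) holds. For $k\in\mathcal U$, choose $z'\in C$ with $\tilde c_k(z')=0$. The vector $v_k$ of (4) and (5) exists at every iteration, and
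$$J_k(z_k^+)\le L_k(z_k^+)+\Delta L_k\le f_0(z')+v_k\cdot(z_k^+-z')+\Delta L_k .$$
By (5), (6), and compactness, $P_k(c(z_k^+))$ is bounded above on $\mathcal U$. Since $\beta>1$, (8) shows that $a_k$, and then $w_k\chi_k^2$, is bounded on $\mathcal U$. Hence $\chi_k\to0$ along $\mathcal U$. The argument of Remark 1 gives (C1), and Theorem 2 applies. ∎

## V. Examples

This section shows that Assumption 1 alone does not imply convergence of Algorithm 1 to a local solution. In each example $z=(x,y)$, $C=\mathbb R^2$, $r_1\ge1$, and $\rho_1<1$. There is one equality constraint, every feasible point is regular, and *every* local solution satisfies Assumption 1.

### A. Example 1: Convergence to a Local Maximizer

Let
$$f_0=\tfrac12\big(x^2+(y-1)^2\big),\qquad g=y-x^2,\qquad z_1=(0,0).$$
On the feasible parabola the cost is $\frac12(x^4-x^2+1)$. It has non-degenerate minima at $x=\pm1/\sqrt2$ and a strict local maximum at $x=0$.

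At any point of the axis $x=0$, the linearized constraint is $\tilde g=y$, which is exact on that axis. By induction, $\lambda_k\in[0,1)$, $r_k\ge1$, $\rho^{(k)}=1$, and
$$z_k^+=\Big(0,\ \frac{1-\lambda_k}{1+w_k}\Big),\qquad 1-\lambda_{k+1}=\frac{1-\lambda_k}{1+w_k}\ \text{ for }k\in\mathcal U .$$
An iteration without an update is followed by a zero step, which triggers one. So $w_k\to\infty$, and the run converges to the local maximizer $(0,0)$. The multipliers are bounded and (C1) and (C2) hold, but (C3) fails.

If the run starts instead at $(0,1/(1+w_1))$, then $z_1^+=z_1$ and the printed rule gives $\delta_2=0$. After one more step the run remains at an infeasible regular point forever. This explains the convention at the end of Section III.

### B. Example 2: Rejection of Every Step

Let $s=r_{\min}$, choose $\kappa$ with $w_1\kappa^2s^2>1$, and let
$$f_0=\tfrac12\big((x-s)^2+y^2\big),\qquad g=y-\kappa x^2,\qquad z_1=(0,0).$$
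On the feasible set the cost is a strongly convex function of $x$, whose minimizer is not $x=0$. The model $L_1=f_0+\frac{w_1}2y^2$ is minimized at $(s,0)$, which lies in every admissible trust region. For this step,
$$\Delta L=\tfrac12s^2,\qquad \Delta J=\tfrac12s^2(1-w_1\kappa^2s^2)<0 .$$
Every step is therefore rejected. The reference point is not a KKT point, and the trial point is infeasible. Here (C1) holds and (C2) fails. In particular, the finite-acceptance claim [1, Lemma 4] fails for every $r_{\min}>0$.

### C. Example 3: An Infeasible Limit

Let
$$f_0=\tfrac12(x^2+y^2),\qquad g=x^2-1,\qquad z_1=(0,1).$$
The local solutions are $(\pm1,0)$. At any point with $x=0$, the linearized constraint is the constant $-1$. Thus $z_k^+=(0,0)$ and $\rho^{(k)}=1$ for all $k$, and the run converges to an infeasible point. Here (C2) holds, but the limit is not regular, so (C1) fails.

## VI. Conclusions

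The convergence of `SCvx*` follows from one lemma on its convex subproblem and one telescoping sum for its merit function. The unqualified statement in [1] is false. Apart from the degenerate start that sets the tolerance to zero, Theorem 1 describes exactly the runs whose reference and trial points converge to a solution satisfying Assumption 1. Removing the minimum radius and scaling the update test eliminates the possibility of endless rejection. The convergence of the multipliers and its rate, which [1] also discusses, are not addressed here.
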